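\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Adn}{\mathbf{A}_{n,d}}

\begin{document}

\title{Order Optimal Task Allocation in Distributed Computing via Sorting and Cutting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a system in which $N$ workers share one task for each $d$-subset of $n$ files, and the communication cost is the largest number of files needed by a worker. Maheri, Namboodiri, and Elia showed that, for $N\le(\frac{9}{10}\sqrt{n/d})^d$, their Interweaved Clique (IC) design has cost at most $4en/N^{1/d}$, and that this order is optimal. We reach the same bound by a short argument: sort the tasks by a suitable label and cut the list into $N$ nearly equal runs. The argument needs no divisibility cases and never compares the number of cliques with the number of workers. It also applies to every $N\le\binom nd$, and the task counts of any two workers differ by at most one. For the IC design itself, whenever it is defined, two inequalities give the bound with $2e$ in place of $4e$. We verify that, in the original range, the design is defined wherever this bound is nontrivial.
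\end{abstract}

\begin{IEEEkeywords}
Distributed Computing, Task Allocation, Load Balancing, Hypergraph Partitioning, Covering Designs.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

Many distributed computations, such as forming a kernel matrix or listing small subgraphs, examine every pair or every $d$-tuple of their inputs. Since each input takes part in many tasks, spreading the work forces the data to be replicated. One line of research limits this replication by grouping the inputs. Suri and Vassilvitskii~\cite{SV} count triangles by giving a reducer to each triple of groups, and Afrati, Fotakis, and Ullman~\cite{AFU} treat larger subgraphs. For joins, Okcan and Riedewald~\cite{OR} use square tiles whose side is set by the load per reducer. A second line balances the work by listing the tasks and cutting the list evenly. It includes McNaughton's scheduling rule~\cite{McN}, the PairRange method of Kolb, Thor, and Rahm~\cite{KTR}, and the chunk-based edge partitioning of Hanai et al.~\cite{Hanai}.

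Recently, Maheri, Namboodiri, and Elia~\cite{MNE,IC} introduced the Interweaved Clique (IC) design for $n$ files, $N$ workers, and tasks that read $d$ files each. By \cite[Theorem~1]{MNE}, if $N\le(\frac9{10}\sqrt{n/d})^d$, then the design sends at most $4en/N^{1/d}$ files to a worker, and the order $n/N^{1/d}$ is optimal. Their construction first derives a number of file families from $N$. It must then accommodate both the files and the workers that are left over.

Here we fix the \emph{size} of the families instead, so that each group of tasks is large enough to keep one worker fully occupied. When the groups are listed one after another and the list is cut evenly, a worker meets at most two groups. This observation gives the bound of~\cite{MNE} for all $N\le\binom nd$, with optimally balanced loads. Because the theorem in~\cite{MNE} names a particular design, we also give a two-inequality proof for that design. Neither argument relies on a result of~\cite{MNE,IC}.

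\emph{Notations:} We write $[n]=\{1,\dots,n\}$. A $d$-tuple is a set of $d$ elements, $\binom{\mathcal S}{d}$ is the collection of $d$-tuples in $\mathcal S$, and $\Adn=\binom{[n]}d$. The base of the natural logarithm is $e$, and $\asymp$ denotes equality up to absolute constant factors.

\section{System Model and Problem Statement}
\label{sec:model}

We use the model of~\cite{MNE}. Throughout, $n\ge d\ge1$ and $N\ge1$ are integers. A master holds $n$ files, indexed by $[n]$. Each $\mathbf a\in\Adn$ is a task that reads the files in $\mathbf a$.

\emph{Task and File Allocation:} An allocation is a partition of $\Adn$ into sets $\mathbf\Phi_1,\dots,\mathbf\Phi_N$, one per worker. Worker $b$ needs the files $\alpha(\mathbf\Phi_b)=\bigcup_{\mathbf a\in\mathbf\Phi_b}\mathbf a$. The communication cost is
\[
\pi=\max_{b\in[N]}|\alpha(\mathbf\Phi_b)|,
\]
and $\pi^\star$ is its minimum over all allocations.

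\emph{Computing Phase:} All tasks take the same time. Some worker has at least $L\triangleq\lceil\binom nd/N\rceil$ of them, so the computation cost
\[
\delta=\frac1L\max_{b\in[N]}|\mathbf\Phi_b|
\]
is at least $1$. The aim is to make both costs small.

\section{Main Results}
\label{sec:results}

The first result concerns the sort-and-cut design of Section~\ref{sec:scheme}.

\begin{theorem}[Order-Optimal Cost with Balanced Loads]
\label{th:main}
For every $N\le\binom nd$, the sort-and-cut design has $\delta=1$ and
\[
\frac{n}{N^{1/d}}\le\pi^\star\le\pi<\frac{4en}{N^{1/d}}.
\]
In particular, $\pi^\star\asymp n/N^{1/d}$ in this range.
\end{theorem}

The range contains that of~\cite{MNE}, because
\[
\Big(\tfrac9{10}\sqrt{n/d}\Big)^d\le(n/d)^d\le\binom nd.
\]
Beyond $N=\binom nd$ there are more workers than tasks.

The second result concerns the IC design, which we recall in Section~\ref{subsec:IC}. That design is defined when the file families it prescribes fit inside $[n]$.

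\begin{theorem}[Cost of the IC Design]
\label{th:IC}
Whenever the IC design is defined, it satisfies
\begin{equation}
\label{eq:ICbound}
\frac{n}{N^{1/d}}\le\pi^\star\le\pi<\frac{2en}{N^{1/d}}.
\end{equation}
It is defined if $5^d\le N\le(\frac9{10}\sqrt{n/d})^d$. If $N<5^d$, then every allocation satisfies~\eqref{eq:ICbound}.
\end{theorem}

Thus Theorem~\ref{th:IC} gives \cite[Theorem~1]{MNE} for the original design and the original range, with half the constant. Both theorems are proved in Section~\ref{sec:proofs}, using the converse of Section~\ref{sec:lb}.

\section{Achievable Scheme: Sort-and-Cut Design}
\label{sec:scheme}

Let $N\le\binom nd$, and put
\[
x\triangleq\bigg(\frac1N\binom nd\bigg)^{1/d},\qquad s\triangleq\lceil x\rceil.
\]
Since $x\ge1$, and since $s^d$ is an integer no smaller than $\binom nd/N$,
\begin{equation}
\label{eq:s}
s<2x\qquad\text{and}\qquad s^d\ge L.
\end{equation}
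The design has three steps. If $n<ds$, skip the first two and list the tasks in any order.

\subsubsection{File Families}
Divide $[n]$ into $f=\lfloor n/s\rfloor\ge d$ families $\mathcal F_1,\dots,\mathcal F_f$ of $s$ files each, and add the fewer than $s$ remaining files to the last family.

\subsubsection{Sorting}
A task meets at most $d$ families. Label it with a set $\sigma\in\binom{[f]}d$ that contains the indices of all these families, say the lexicographically first such set. List the tasks so that those with the same label are consecutive.

\subsubsection{Cutting}
Cut the list into $N$ consecutive runs whose lengths differ by at most one. Let $\mathbf\Phi_b$ be the $b$-th run.

\begin{lemma}
\label{lem:two}
The sort-and-cut design has $\delta=1$ and $\pi<(2d+1)s$.
\end{lemma}

\begin{IEEEproof}
The longest run has length $L$, so $\delta=1$. If $n<ds$, then $\pi\le n<ds$. Suppose that $n\ge ds$.

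A task that takes one file from each $\mathcal F_i$, $i\in\sigma$, must have label $\sigma$. Hence every label is carried by at least $s^d\ge L$ tasks. A run with three different labels would contain all tasks of the middle label and at least two more, which exceeds its length. So a run has at most two labels, and its files lie in at most $2d$ families. These hold fewer than $2ds+s$ files.
\end{IEEEproof}

\section{A Lower Bound on $\pi^\star$}
\label{sec:lb}

The converse is the standard counting bound for coverings, also used in~\cite{MNE}. In any allocation $d\le\pi\le n$, and no worker has more than $\binom\pi d$ tasks. Therefore
\[
\frac1N\le\frac{\binom\pi d}{\binom nd}
=\prod_{i=0}^{d-1}\frac{\pi-i}{n-i}\le\Big(\frac\pi n\Big)^d,
\]
which gives
\begin{equation}
\label{eq:lb}
\pi^\star\ge\frac n{N^{1/d}}.
\end{equation}

\section{Proofs of Theorems~\ref{th:main} and~\ref{th:IC}}
\label{sec:proofs}

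Both proofs use the familiar estimate
\begin{equation}
\label{eq:binom}
\binom md\le\frac{m^d}{d!}<\Big(\frac{em}{d+1}\Big)^d\qquad(m\ge d),
\end{equation}
which holds because $(d+1)^d/d!=\prod_{k=1}^d(1+1/k)^k<e^d$.

\subsection{Proof of Theorem~\ref{th:main}}

Lemma~\ref{lem:two} gives $\delta=1$. Together with \eqref{eq:s} and \eqref{eq:binom}, it also gives
\[
\pi<(2d+1)s<4(d+1)x<\frac{4en}{N^{1/d}}.
\]
The lower bound is~\eqref{eq:lb}.\hfill\IEEEQED

\subsection{Proof of Theorem~\ref{th:IC}}
\label{subsec:IC}

We first recall the design from \cite[Section~IV]{MNE}. Let $f_0\ge d$ be the largest integer with $\binom{f_0}d\le N$, and let
\[
s_0=\begin{cases}
n/f_0&\text{if }f_0\mid n,\\
\lfloor n/(f_0+d)\rfloor+1&\text{otherwise.}
\end{cases}
\]
The design takes $f_0$ disjoint families of $s_0$ files, which requires $f_0s_0\le n$. Any other files belong to no family. Each task is placed in a group $\sigma\in\binom{[f_0]}d$ that contains the indices of all the families it meets. The groups are then subdivided into $N$ parts in total, one per worker. The rules for choosing $\sigma$ and for subdividing play no role below.

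\emph{The bound:} We count the files that a worker does \emph{not} need. Its tasks come from one group, so they avoid $f_0-d$ whole families. In both cases $s_0\ge n/(f_0+d)$, and so
\begin{equation}
\label{eq:miss}
\pi\le n-(f_0-d)s_0\le\frac{2dn}{f_0+d}.
\end{equation}
By the maximality of $f_0$ and by~\eqref{eq:binom},
\begin{equation}
\label{eq:max}
N^{1/d}<\binom{f_0+d}{d}^{1/d}<\frac{e(f_0+d)}d.
\end{equation}
The product of \eqref{eq:miss} and \eqref{eq:max} is $\pi N^{1/d}<2en$. With~\eqref{eq:lb}, this proves~\eqref{eq:ICbound}.

\emph{The range:} Put $y=N^{1/d}$. If $y<5$, then every allocation has $\pi\le n<2en/y$. If $5\le y\le\frac9{10}\sqrt{n/d}$, we must check that $f_0s_0\le n$.\footnote{This condition is implicit in~\cite{MNE}, and it can fail when $N<5^d$. The triple $(n,d,N)=(19,9,10)$ lies in the range of \cite[Theorem~1]{MNE}, yet $f_0=10$ and $s_0=2$. The failure is harmless, since any way of completing the design then satisfies~\eqref{eq:ICbound}.} This is clear if $f_0\mid n$. Otherwise, $(f_0/d)^d\le\binom{f_0}d\le N$ gives $f_0\le dy$, so
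\[
f_0(f_0+d)\le d^2y(y+1)\le\tfrac65d^2y^2<nd.
\]
It follows that
\[
f_0s_0\le\frac{f_0n}{f_0+d}+f_0<\frac{f_0n+nd}{f_0+d}=n,
\]
as required.\hfill\IEEEQED

\section{Comparison with Earlier Proofs}
\label{sec:comparison}

The proof in~\cite{MNE} treats $f_0\mid n$ and $f_0\nmid n$ separately. It bounds the files inside and outside the families one at a time, and it uses a lemma on the ratio $N/\binom{f_0}d$, which costs a factor of $2$. Inequalities \eqref{eq:miss} and \eqref{eq:max} replace all of these steps.

The construction in~\cite{MNE} also classifies the tasks by their supports and by their numbers of leftover files. It distributes each class by rules given in the appendices of~\cite{IC}, and the reported computation cost is $\delta\le4$. The sort-and-cut design dispenses with this classification. Its groups may be very unequal, since Lemma~\ref{lem:two} uses only a lower bound on their sizes and the cut supplies the balance. Our claim $\delta=1$ concerns the complete task set $\Adn$; the randomly thinned task sets of~\cite{IC} are not treated here.

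If idle workers and unequal loads are acceptable, the grouping of~\cite{SV,AFU} already leads quickly to $\pi^\star=O(n/N^{1/d})$ for $N\le\binom nd$. One takes $f_0$ nearly equal families and one worker per $d$-set of families, so that $\pi\le d\lceil n/f_0\rceil$. One then estimates the rounding error and bounds $f_0$ in terms of $N$. The bound in Theorem~\ref{th:main} needs only the first kind of estimate, and the bound in Theorem~\ref{th:IC} only the second. Moreover, that covering argument yields neither $\delta=1$ nor a bound for the IC design when $f_0\nmid n$.

Families, load-based tile sizes, and even cuts of a list all come from the works cited in Section~\ref{sec:intro}. What we add is their combination in Lemma~\ref{lem:two}, and the count of unused files in~\eqref{eq:miss}.

\section{Conclusion}
\label{sec:conclusion}

Once each label carries a full workload, an even cut leaves every worker with at most two labels. For all $N\le\binom nd$, this gives the least possible computation cost and a communication cost within a factor $4e$ of the optimum. For the IC design, whenever it is defined, counting the families that a worker avoids gives the factor $2e$. We do not claim that either constant is the best possible.

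\end{document}
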